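# The cost of never rewarding a wrong answer in dynamic item response models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic item response (DIR) models follow a student's ability through repeated tests while learning how fast it grows and how much it fluctuates. Call an on-line estimate *fair* if a student who is at least as able on every day has at least as high an expected estimate. We determine the cost of this requirement, in mean squared error for the final ability, for one student tested on $T$ equally spaced days. The growth rate is bounded, the system variance per test day is $q=O(1/T)$, and the random effect variances are known. The lower bounds allow adaptive choice of test difficulty, and they are matched by procedures that never reward a wrong answer. With $q$ known, the minimax risk of fair procedures has order $\sqrt q+T^{-2/3}$, while unrestricted procedures attain $\sqrt q+T^{-1}$ up to an arbitrarily small power of $T$. For linear growth, in the limit of a wide range of growth rates, the leading constant is found in closed form. With $Tq$ unknown in a compact positive interval, the relative excess risk of the best fair procedure has exact order $1/\log T$. Without fairness it is polynomially small.

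## 1. Introduction

### 1.1. Background

In the Rasch model, turning a wrong answer into a right one cannot lower the posterior mean of ability. Richer models need not share this property. Hooker, Finkelman and Schwartzman (2009) showed that standard estimates in multidimensional item response models can fall after a correct answer. These *paradoxical results* were extended to item bundles by Hooker and Finkelman (2010) and to wider classes of models by Jordan and Spiess (2012).

The issue also arises in rating systems. Ebtekar and Liu (2021) discuss how systems that learn a player's volatility have been exploited by deliberate losses, and they construct a system in which underperforming never pays. These papers establish that particular estimates are, or are not, monotone. Our question is how accurate any monotone estimate can be.

We study it in the DIR models of Wang, Berger and Burdick (2013). There, ability follows a growth curve disturbed by a random walk, and responses are affected by daily effects, test effects and uncertain item difficulties. Efficient tracking requires learning the growth rate and the variance of the random walk. Both kinds of learning turn out to conflict with monotonicity, to different degrees.

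Two other lines of work are close. In nonparametric regression, a linear smoother preserves order exactly when its weights are nonnegative, and such smoothers have large boundary bias [see Hall and Müller (2003)]. This suggests the exponent $2/3$ below, but it does not bound nonlinear estimates or adaptive designs. In filtering, lower bounds usually come from the van Trees inequality [Gill and Levit (1995); Tichavský, Muravchik and Nehorai (1998)]. Zhang, Stein and Nossek (2015) apply it to a random walk with binary observations, and Young (2026) gives a recent refinement of the inequality. Because these bounds apply to all estimates, they cannot detect a cost of monotonicity.

We use two devices that can. The first is a form of the van Trees argument in which only the positive part of a perturbation is charged Fisher information from the responses. The second is an ordered coupling, built from a Bessel process, of random walks with slightly different variances.

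### 1.2. Motivating application

Wang, Berger and Burdick (2013) developed DIR models for a reading program in which a running estimate of ability determines the material assigned and informs the teacher. In such a program a student should gain nothing by failing early tests. Three questions follow.

- Can the posterior estimate be repaired so that early failure never pays, with no loss of accuracy?
- If not, what is the smallest possible loss, and which procedure attains it?
- The on-line analysis in that paper fixes the system variance at a value obtained from a pooled analysis. Could a fair procedure do as well by learning it from the student's own record?

### 1.3. Preview

Section 2 specifies the model, for one student with equally spaced test days and known random effect variances, and defines fair and monotone procedures. Section 3 answers the three questions in that setting. Section 4 discusses the scope of the answers. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

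## 2. Fair scoring in DIR models

### 2.1. The observation equation

On each day $t=1,\dots,T$, the student takes $S$ tests. Test $s$ has $K_s$ items and nominal difficulty $a_{t,s}$. With $F$ the logistic c.d.f., the responses are conditionally independent, with success probabilities

$$
F(\theta_t-a_{t,s}+\varphi_t+\eta_{t,s}+\varepsilon_{t,s,l}),\qquad l=1,\dots,K_s. \tag{2.1}
$$

Here $\theta_t$ is the ability, $\varphi_t\sim\mathcal N(0,\delta^{-1})$ is the daily effect and $\varepsilon_{t,s,l}\sim\mathcal N(0,\sigma^2)$ is the item deviation. The vector $\eta_t$ of test effects consists of $S$ independent $\mathcal N(0,\tau^{-1})$ variables conditioned to sum to zero. These terms are independent of each other, across days and of the abilities.

Let $M=\sum_sK_s$. Integrating out the random effects, the day's response vector $X_t\in\{0,1\}^M$ has a mass function $P(x\mid z)$, where $z=\theta_t\mathbf 1-a_t\in\mathbb R^S$. Define

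$$
\ell(x\mid z)=\frac{d}{du}\log P(x\mid z+u\mathbf 1)\Big|_{u=0},\qquad
I(z)=\sum_x\ell(x\mid z)^2P(x\mid z),\qquad I=\sup_zI(z).
$$

Thus $I$ is the most information that one day can supply. Since $P$ is a mixture of products of $M$ logistic factors, its derivatives in $u$ satisfy

$$
|P'|\le MP,\qquad |P''|\le 2M^2P. \tag{2.2}
$$

In particular, $|\ell|\le M$ and $0<I\le M^2$.

### 2.2. The system equation

Take the testing period as the unit of time, so that each time lapse is $1/T$. The DIR system equation becomes

$$
\theta_t=\theta_{t-1}+\frac cT(1-\rho\theta_{t-1})+w_t,\qquad
w_t\sim\mathcal N(0,q),\qquad \theta_0\sim\mathcal N(\mu,V), \tag{2.3}
$$

with $\theta_0,w_1,\dots,w_T$ independent. The growth rate $c\in[0,\bar c]$ is unknown, and $\rho\ge0$ controls the slowing of growth. In terms of the system precision $\phi$ of Wang, Berger and Burdick (2013), $q=1/(\phi T)$. We allow $0\le q\le Q/T$. This range runs from a purely parametric growth curve to a fixed value of $\phi$.

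With $g=1-c\rho/T$, the solution of (2.3) is

$$
\theta_t=\bar\theta(t/T)+W_t,\qquad
\bar\theta(v)=\theta_0+(1-\rho\theta_0)\frac{1-g^{Tv}}{\rho},\qquad
W_t=gW_{t-1}+w_t, \tag{2.4}
$$

where $W_0=0$, and $\bar\theta(v)=\theta_0+cv$ if $\rho=0$. We write

$$
r=\sqrt{q/I},\qquad \kappa=\sqrt{qI}.
$$

To first order, these are the steady-state variance and the gain of a Kalman filter with information $I$ per day.

The test format and the quantities $\mu$, $\rho$, $\sigma$ and $V,\delta,\tau,\bar c,Q\in(0,\infty)$ are fixed and known. Constants $C$ and asymptotic notation may depend on fixed quantities, but are uniform in $c$ and $q$. Unless stated otherwise, $T$ is sufficiently large. We write $u^\pm=\max(\pm u,0)$.

### 2.3. Fair and monotone procedures

A *procedure* chooses each $a_t$ as a function of $X_1,\dots,X_{t-1}$ and reports an estimate $\hat\theta(X_1,\dots,X_T)$ of $\theta_T$. Its risk is

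$$
\mathcal R(c,q)=E(\hat\theta-\theta_T)^2,
$$

where the expectation is over (2.1) and (2.3).

The procedure is **fair** if

$$
m(\theta)=E(\hat\theta\mid\theta_1,\dots,\theta_T)
$$

is nondecreasing in every $\theta_t$. This is a weak requirement, since it concerns only expected estimates.

For a stronger requirement, let an *answer sheet* specify the responses $x_t(a)$ that would be given on each day to each choice of difficulties. The procedure is **monotone** if changing entries of an answer sheet from 0 to 1 never lowers $\hat\theta$. Such a procedure never rewards a wrong answer, even through its effect on later tests.

Monotone procedures are fair. Indeed, (2.1) is realized by declaring an answer correct when the argument of $F$ exceeds an independent logistic variable, and the resulting answer sheet is nondecreasing in the abilities. Our lower bounds are for fair procedures, and the matching upper bounds are attained by monotone ones.

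## 3. Limits on fair on-line estimation

### 3.1. Unknown growth rate

Suppose first that $q$ is known. Let $\mathcal M_{\rm all}\le\mathcal M_{\rm fair}\le\mathcal M_{\rm mon}$ be the infima of $\sup_{0\le c\le\bar c}\mathcal R(c,q)$ over all, fair and monotone procedures, respectively.

**Theorem 1.** *Let $\rho\ge0$ and $\epsilon>0$. Uniformly for $0\le q\le Q/T$,*

$$
\mathcal M_{\rm fair}\asymp\mathcal M_{\rm mon}\asymp\sqrt q+T^{-2/3},
\qquad
\mathcal M_{\rm all}=O\{T^{\epsilon}(\sqrt q+T^{-1})\}.
$$

The idea is to compare two growth curves that cross about $T^{2/3}$ days before the end. The steeper curve finishes higher. However, almost all the evidence for it consists of worse performance before the crossing, and a fair procedure cannot give credit for that.

The lower bound is proved for Bayes risks, so it also has a consequence for Bayes estimates.

**Corollary 2.** *Suppose that all difficulties equal a fixed constant and that $q\le T^{-4/3-\epsilon}$ for some $\epsilon>0$. Give $c$ a fixed prior density on $[0,\bar c]$ that is bounded away from zero on some interval. For all large $T$, neither the posterior mean nor the posterior median of $\theta_T$ is fair.*

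### 3.2. The exact cost under linear growth

For $q>0$, define $\gamma>0$ and $\Gamma(V)$ by

$$
\sinh\gamma-\gamma=\frac{q^{3/2}I^{1/2}T^2}{V},\qquad
\Gamma(V)=r\coth(\gamma/2). \tag{3.1}
$$

For $q=0$, use the limiting value $\Gamma(V)=\{4V/(3I^2T^2)\}^{1/3}$. Put $V_*=(1/V+4\pi^2/\bar c^{\,2})^{-1}$.

**Theorem 3.** *Let $\rho=0$.*

*(a) For every $T\ge6/(IV_*)$ and every $q\ge0$,*

$$
\mathcal M_{\rm fair}\ge\{I+1/\Gamma(V_*)\}^{-1}.
$$

*(b) Uniformly for $0\le q\le Q/T$,*

$$
\{V_*/V-o(1)\}\,\Gamma(V)\le\mathcal M_{\rm fair}\le\mathcal M_{\rm mon}\le\{1+o(1)\}\,\Gamma(V).
$$

*The procedure attaining the upper bound does not depend on $\bar c$.*

*(c) If $q_0T^{-4/3}\le q\le Q/T$ for a fixed $q_0>0$, then $\mathcal M_{\rm all}=\{1+o(1)\}r$.*

The original model allows every positive growth rate, and $V_*/V\to1$ as $\bar c\to\infty$. Letting $T\to\infty$ and then $\bar c\to\infty$, the fair minimax risk is therefore asymptotic to $\Gamma(V)$. In the range of part (c), fairness multiplies the minimax risk by $\coth(\gamma/2)$. Table 1 gives some values.

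**Table 1.** *The limiting ratio of fair to unrestricted minimax risk*

| $q^{3/2}I^{1/2}T^2/V$ | 0.0211 | 0.175 | 1.63 | 7.02 | 23.3 |
|---|---|---|---|---|---|
| $\coth(\gamma/2)$ | 4.08 | 2.16 | 1.31 | 1.10 | 1.04 |

The optimal procedure replaces exponential discounting by weights of finite range. The weight at lag $k$ is approximately proportional to $\sinh\{(\gamma-\kappa k)^+\}$, and it becomes triangular when $q=0$.

### 3.3. Unknown system variance

Now let $q=\beta^2/T$, where $\beta=\phi^{-1/2}$ is known only to lie in $[\beta_0,\beta_1]$, with $0<\beta_0<\beta_1<\infty$ fixed. To first order, $r=\beta/\sqrt{IT}$ is the best risk available when both $c$ and $\beta$ are known. Let $\mathcal E_{\rm all}$, $\mathcal E_{\rm fair}$ and $\mathcal E_{\rm mon}$ be the infima, over the three classes of procedures, of the relative excess risk

$$
\sup_{0\le c\le\bar c,\ \beta_0\le\beta\le\beta_1}\left\{\frac{\mathcal R(c,q)}{r}-1\right\}.
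$$

**Theorem 4.** *For every $\rho\ge0$,*

$$
\mathcal E_{\rm fair}\asymp\mathcal E_{\rm mon}\asymp\frac1{\log T},
\qquad
\mathcal E_{\rm all}=O(T^{-1/20}).
$$

*If $\beta$ is known, a monotone procedure has relative excess risk $O(T^{-1/20})$.*

Thus a fair procedure can adapt to the system variance. To come within a factor $1+\epsilon$ of $r$, however, it needs a number of test days that is exponential in $1/\epsilon$. An unrestricted procedure needs only polynomially many. The exponent $1/20$ has not been optimized.

The logarithm counts time scales. A volatile past is sometimes far above the present ability and sometimes far below it. The upward excursions give an estimate of $\beta$ that increases with the past responses, and the downward excursions give one that decreases. The monotone procedure uses both. Each gains only about one independent observation when the lag is multiplied by four, and the lower bound shows that no fair procedure achieves a better order.

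## 4. Conclusions and generalizations

Learning the dynamics of ability from a student's own record has a cost when wrong answers may not be rewarded. For the growth rate, the cost changes the order of the risk when $q=o(T^{-4/3})$ at a polynomial rate. Under linear growth it is a constant factor at $q\asymp T^{-4/3}$ and vanishes to first order for larger $q$. For the system variance, the cost vanishes only logarithmically. This gives a further reason to fix $\phi$ in on-line work, provided that its value comes from other students' responses.

The lower bounds treat $\delta$ and $\tau$ as known, so they remain valid when these are unknown. The upper bounds use their values and are designed for a reporting day $T$ fixed in advance. Corollary 2 concerns proper priors with known variances, and does not cover the full objective Bayes analysis of Wang, Berger and Burdick (2013). We make no claim about the size of these effects in their data. The exact constant for $\rho>0$, and sharp results for irregularly spaced tests, remain open.

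## Appendix A: Lower bounds

Four lemmas precede the proofs. The first modifies the proof of the van Trees inequality in Gill and Levit (1995).

**Lemma 5.** *Let the ability path be a function of a random vector $\xi$ with density $\lambda$, and let $E\theta_T^2<\infty$. Suppose that $\lambda$ and the path are continuously differentiable in a fixed direction, with derivative denoted by $\partial$. Assume that the $d_t=\partial\theta_t$ are bounded on the support of $\lambda$, and that $\mathcal J=E(\partial\log\lambda)^2<\infty$. Put $\ell_t=\ell(X_t\mid\theta_t\mathbf 1-a_t)$ and*

$$
\Xi=\partial\log\lambda+\sum_{t=1}^Td_t^+\ell_t,\qquad
\mathcal I=\mathcal J+I\,E\sum_{t=1}^T(d_t^+)^2.
$$

*If the procedure is fair, or if all $d_t\ge0$, then*

$$
E\{(\hat\theta-\theta_T)\Xi\}\ge Ed_T,\qquad E\Xi^2\le\mathcal I.
$$

*In particular, $E(\hat\theta-\theta_T)^2\ge(Ed_T)^2/\mathcal I$ when $Ed_T>0$.*

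*Proof.* The sample space is finite, and the likelihood is $\prod_tP(X_t\mid\theta_t\mathbf 1-a_t)$. Hence $m$ is bounded and has bounded partial derivatives $m_t=E(\hat\theta\ell_t\mid\xi)$. Given $\xi$, the $\ell_t$ are martingale differences with conditional variances at most $I$. This gives $E\Xi^2\le\mathcal I$.

The function $(m-\theta_T)\lambda$ and its directional derivative are integrable, so the derivative integrates to zero. Therefore

$$
E\{(\hat\theta-\theta_T)\,\partial\log\lambda\}=Ed_T-E\sum_td_tm_t.
$$

Adding $E\{(\hat\theta-\theta_T)\sum_td_t^+\ell_t\}=E\sum_td_t^+m_t$ yields

$$
E\{(\hat\theta-\theta_T)\Xi\}=Ed_T+E\sum_td_t^-m_t.
$$

The last term is nonnegative under either hypothesis. The final assertion follows from the Cauchy–Schwarz inequality. ∎

Let $\theta^\dagger$ be the linear interpolation of $\theta^\dagger(k)=\theta_{T-k}$, $k=0,\dots,T$, held constant after $T$. Define the exponential average

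$$
L_\kappa(\theta)=\int_0^\infty\kappa e^{-\kappa u}\theta^\dagger(u)\,du.
$$

The next lemma gives the familiar filtering bound, together with a description of the procedures that nearly attain it.

**Lemma 6.** *Let $q_0T^{-4/3}\le q\le Q/T$. Every procedure satisfies $\mathcal R(c,q)\ge r-C/T$ for each $c\in[0,\bar c]$. When $c=0$, it also satisfies*

$$
E\{m(\theta)-L_\kappa(\theta)\}^2\le2\{\mathcal R(0,q)-r\}+C/T. \tag{A.1}
$$

*Proof.* Take $\xi=(\theta_0,w_1,\dots,w_T)$. Put $d_0=0$ and $d_t=e^{-\kappa(T-t)}$ for $t\ge1$. Move each $w_t$ at rate $d_t-gd_{t-1}$, so that $\partial\theta_t=d_t$.

For $t\ge2$, we have $0\le d_t-gd_{t-1}\le d_t(\kappa+C/T)$. Also $\sum_td_t^2\le1+1/(2\kappa)$, $\kappa T\ge T^{1/3}/C$ and $\kappa^2T\le C$. Hence

$$
\mathcal I\le\Big(1+\frac1{2\kappa}\Big)\Big\{I+\frac{(\kappa+C/T)^2}{q}\Big\}+\frac{d_1^2}{q}
\le\frac1r\Big(1+\frac{C}{\kappa T}\Big).
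$$

Since $d_T=1$ and $r/\kappa=1/I$, Lemma 5 gives

$$
0\le E(\hat\theta-\theta_T-r\Xi)^2\le\mathcal R-2r+r^2\mathcal I\le\mathcal R-r+C/T. \tag{A.2}
$$

When $c=0$, integration by parts in the definition of $L_\kappa$ shows that

$$
\theta_T+rE(\Xi\mid\xi)=\theta_T-\frac1\kappa\sum_t(d_t-d_{t-1})w_t
=L_\kappa(\theta)-\frac{e^{-\kappa T}}{\kappa}w_1.
$$

The last term has second moment $O(1/T)$. Applying the conditional Jensen inequality in (A.2) proves (A.1). ∎

**Lemma 7.** *Let $h_0=\{6T^2/(IV)\}^{1/3}$. Put $h=\gamma/\kappa$ if $q>0$ and $h=h_0$ if $q=0$. For every $T$, we have $h\le h_0$, and $\Gamma(V)/V$ is nonincreasing in $V$. For fixed $V$ and $q\le Q/T$,*

$$
\Gamma(V)\asymp\sqrt q+T^{-2/3},\qquad h\le C\min(T^{2/3},\,q^{-1/2}\log T).
$$

*Proof.* The case $q=0$ is immediate. Otherwise, $\gamma^3/6\le\sinh\gamma-\gamma=\kappa^3h_0^3/6$, so $h\le h_0$. As a function of $V$, the ratio $\Gamma(V)/V$ is proportional to

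$$
\coth(\gamma/2)(\sinh\gamma-\gamma)=(\cosh\gamma+1)(1-\gamma/\sinh\gamma).
$$

This increases with $\gamma$, which decreases with $V$.

Next, $\Gamma(V)\asymp r(1+1/\gamma)\asymp\sqrt q+1/h$. If $\gamma\le1$, then $h\asymp h_0$. If $\gamma>1$, then $1/h_0\le1/h\le\kappa$. This gives the order of $\Gamma$. Finally, $\sinh\gamma-\gamma\le C\sqrt T$ implies $\gamma\le C\log T$. ∎

Let $\Pi_q$ be the law of the path when $c=0$. It does not depend on $\rho$. The last lemma constructs two ordered paths whose efficient averages are in the opposite order with probability bounded away from zero.

**Lemma 8.** *There is an absolute constant $p_0>0$ with the following property. Let $q=\beta_0^2/T$, let $0<\alpha=\alpha_T\to0$, and put $q'=(1+\alpha)^2q$ and $\kappa'=(1+\alpha)\kappa$. For large $T$, there are random paths $\theta\sim\Pi_q$ and $\theta'$, with $\theta_t\le\theta'_t$ for every $t$, such that*

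$$
\mathrm{KL}(\operatorname{law}\theta'\,\|\,\Pi_{q'})\le\alpha^2\log T, \tag{A.3}
$$

$$
\Pr\{L_{\kappa'}(\theta')<L_\kappa(\theta)-2\alpha\sqrt r\}\ge p_0. \tag{A.4}
$$

*Proof.* Let $B$ be a standard Brownian motion independent of $\theta_0$. The equation

$$
Z_u=1+B_u+\int_0^u\frac{dv}{Z_v}
$$

has a strictly positive strong solution, the three-dimensional Bessel process, and $EZ_u^2=1+3u$ [Revuz and Yor (1999), Chapter XI]. For $k=0,\dots,T$, set

$$
\theta_{T-k}=\theta_0+\sqrt r\,(B_{\kappa k}-B_{\kappa T}),\qquad
\theta'_{T-k}=\theta_{T-k}+\alpha\sqrt r\,Z_{\kappa k}.
$$

The paths are ordered, and $\theta\sim\Pi_q$ because $r\kappa=q$.

To prove (A.3), let $B'_u=B_u+\frac{\alpha}{1+\alpha}\int_0^uZ_v^{-1}dv$. Then

$$
\theta'_{T-k}=\theta'_0+(1+\alpha)\sqrt r\,(B'_{\kappa k}-B'_{\kappa T}).
$$

This path would have law $\Pi_{q'}$ if $B'$ were a Brownian motion and $\theta_0'$ an independent $\mathcal N(\mu,V)$ variable. Itô's formula gives $d\log Z^2=2Z^{-1}dB+Z^{-2}du$. Localization, Jensen's inequality and monotone convergence then give

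$$
E\int_0^uZ_v^{-2}dv\le\log(1+3u).
$$

A Brownian motion with adapted drift $b_v$ has relative entropy at most $\frac12E\int b_v^2\,dv$ with respect to Wiener measure [Lehec (2013), Proposition 1]. Given $B$, the variable $\theta_0'$ is $\mathcal N(\mu+\alpha\sqrt rZ_{\kappa T},V)$. By data processing, the chain rule and convexity of relative entropy, the left side of (A.3) is at most

$$
\frac{\alpha^2}{2}\log(1+3\kappa T)+\frac{\alpha^2r(1+3\kappa T)}{2V}.
$$

Since $\kappa T=\beta_0\sqrt{IT}$ and $r\kappa T=\beta_0^2$, this equals $\alpha^2\{\frac14\log T+O(1)\}$, which proves (A.3).

For (A.4), consider the last time in $[0,u]$ at which $Z\le1$. After that time the drift of $Z$ is at most one, so

$$
Z_u\le1+u+B_u-\min_{v\le u}B_v. \tag{A.5}
$$

Let $B^\dagger$ and $Z^\dagger$ be the linear interpolations of $B$ and $Z$ on the grid of mesh $\kappa$, stopped at $\kappa T$. Then

$$
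\frac{L_{\kappa'}(\theta')-L_\kappa(\theta)}{\alpha\sqrt r}
=\int_0^\infty\Big\{\frac{(1+\alpha)e^{-(1+\alpha)u}-e^{-u}}{\alpha}B^\dagger_u+(1+\alpha)e^{-(1+\alpha)u}Z^\dagger_u\Big\}du.
$$

We have $\kappa\to0$ and $\kappa T\to\infty$, and almost surely $B$ and $Z$ grow at most linearly. By dominated convergence, the right side tends almost surely to $\int_0^\infty e^{-u}\{(1-u)B_u+Z_u\}du$. By (A.5), this limit is at most

$$
\Lambda(B)=2+\int_0^\infty e^{-u}\Big\{(2-u)B_u-\min_{v\le u}B_v\Big\}du.
$$

If $\psi\ge0$ is smooth and supported in $(2,3)$, then

$$
\Lambda(B+\psi)\le\Lambda(B)-\int e^{-u}(u-2)\psi(u)\,du.
$$

Thus $\Pr\{\Lambda(B+\psi)<-2\}>0$ for a sufficiently large $\psi$. The laws of $B$ and $B+\psi$ are equivalent by the Cameron–Martin theorem. Hence $p_0=\frac12\Pr\{\Lambda(B)<-2\}$ is positive, and Fatou's lemma gives (A.4). ∎

**Proof of the lower bound in Theorem 1.** Give $c$ a prior density bounded away from zero on an interval $[c_0,c_1]\subset[0,\bar c]$. We show that every fair procedure has Bayes risk at least $T^{-2/3}/C$.

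Put $t_0=T-\lceil T^{2/3}\rceil$ and $v=\bar\theta(t_0/T)$. Use the coordinates $\xi=(c,v,W_1,\dots,W_T)$, omitting $W$ if $q=0$. Given $c$, the variable $v$ is normal and independent of $W$, with bounded mean and variance $g^{2t_0}V\asymp1$.

The density of $(c,v)$ is therefore bounded below on $[c_0,c_1]\times[-1,0]$. At the cost of a constant factor in the Bayes risk, we may replace it by the density on this rectangle proportional to $\sin^2\{\pi(c-c_0)/(c_1-c_0)\}$, keeping the conditional law of $W$.

Differentiate in $c$, holding $v$ and $W$ fixed. From (2.4),

$$
d_t=\frac{t-t_0}{T}\,g^{t-t_0-1}(1-\rho v).
$$

Thus $d_t\le0$ for $t\le t_0$, $d_T\asymp T^{-1/3}$ and $\sum_t(d_t^+)^2\le C$.

The conditional density of $W$ has score $-\rho(Tq)^{-1}\sum_tw_tW_{t-1}$. Given $(c,v)$, this has mean zero and variance $\rho^2T^{-2}\sum_tEW_{t-1}^2/q\le\rho^2$. Hence $\mathcal J\le4\pi^2/(c_1-c_0)^2+\rho^2$, and Lemma 5 gives the claimed bound.

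When $q\ge T^{-4/3}$, Lemma 6 supplies the bound of order $\sqrt q$. ∎

**Proof of the lower bounds in Theorem 3.** Define $\gamma$ and $h$ with $V_*$ in place of $V$. By Lemma 7, the assumption on $T$ ensures that $h\le T$. Suppose first that $q>0$, and put

$$
D(u)=\begin{cases}\kappa^{-1}\sinh\{\kappa(h-u)\},&0\le u\le h,\\ h-u,&u>h,\end{cases}
\qquad d_t=D(T-t).
$$

Give $c$ the density $(2/\bar c)\sin^2(\pi c/\bar c)$ on $[0,\bar c]$, whose Fisher information is $4\pi^2/\bar c^{\,2}$. In the coordinates $(c,\theta_0,w_1,\dots,w_T)$, move $c$ at rate $T$, $\theta_0$ at rate $d_0$ and $w_t$ at rate

$$
d_t-d_{t-1}-1=\int_{T-t}^{T-t+1}\big[\cosh\{\kappa(h-u)^+\}-1\big]du.
$$

Then $\partial\theta_t=d_t$. Since $|d_0|\le T$ and $D$ is decreasing,

$$
\mathcal J\le\frac{T^2}{V_*}+\frac1q\int_0^h(\cosh\kappa u-1)^2du,\qquad
I\sum_t(d_t^+)^2\le Id_T^2+\frac1q\int_0^h\sinh^2\kappa u\,du.
$$

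The two integral terms sum to $(\sinh\gamma\cosh\gamma+\gamma-2\sinh\gamma)/(q\kappa)$. By (3.1), $T^2/V_*=(\sinh\gamma-\gamma)/(q\kappa)$. Using $d_T=\kappa^{-1}\sinh\gamma$, we obtain

$$
\frac{\mathcal I}{d_T^2}\le I+\frac\kappa q\,\frac{\cosh\gamma-1}{\sinh\gamma}=I+\frac1{\Gamma(V_*)}.
$$

If $q=0$, omit the $w_t$ and take $D(u)=h-u$. Then $\mathcal I\le Ih^3/6+Ih^2+Ih^3/3$. This gives the same inequality, because $\Gamma(V_*)=2/(Ih)$.

Lemma 5 now proves (a). The lower bound in (b) follows from $\Gamma(V_*)\to0$ and $\Gamma(V_*)\ge(V_*/V)\Gamma(V)$. The lower bound in (c) follows from Lemma 6. ∎

**Proof of the lower bound in Theorem 4.** Take $c=0$, and apply Lemma 8 with $\alpha=p_0/(2\sqrt{\log T})$. For large $T$, both $\beta_0$ and $(1+\alpha)\beta_0$ are allowed values of $\beta$.

Fairness gives $m(\theta')\ge m(\theta)$. On the event in (A.4), at least one of $|m(\theta)-L_\kappa(\theta)|$ and $|m(\theta')-L_{\kappa'}(\theta')|$ must therefore exceed $\alpha\sqrt r$. By (A.3) and Pinsker's inequality, the law of $\theta'$ is within $p_0/2$ of $\Pi_{q'}$ in total variation. Hence

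$$
\Pi_q(|m-L_\kappa|>\alpha\sqrt r)+\Pi_{q'}(|m-L_{\kappa'}|>\alpha\sqrt r)\ge p_0/2.
$$

For one of the two variances, the left side of (A.1) is thus at least $p_0\alpha^2r/4$. Since $r\asymp T^{-1/2}$, the relative excess risk at that variance is at least $\alpha^2/C-CT^{-1/2}$, which has order $1/\log T$. ∎

## Appendix B: Procedures attaining the bounds

Put $n=\lceil\min(T^{2/3},q^{-1/2})\rceil$ for Theorems 1 and 3, and $n=\lceil\sqrt T\rceil$ for Theorem 4. In both cases, $\sqrt T/C\le n\le CT^{2/3}$ and $q\le C/n^2$. Let

$$
H=\lceil n\log^2n\rceil,\qquad \omega=n^{-1/3},\qquad A=(\log n)^{2/3}.
$$

The first $T-H$ days select an interval of length $\omega$, and the last $H$ days locate the estimate within it. An event is called *negligible* if its probability is $O(n^{-j})$ for every $j$. The notation $O_{L^p}$ refers to the $L^p$ norm, for any fixed $p<\infty$.

### B.1. Scoring one day: Monotonicity of the score function

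The test effects are negatively correlated, so the following property needs proof.

**Lemma 9.** *For every $z$, the score $\ell(x\mid z)$ is nondecreasing in each coordinate of $x$.*

*Proof.* Let $G(u)=EF(u+\varepsilon_{1,1,1})$. Both $G$ and $1-G$ are convolutions of log-concave functions, and so are log-concave. Thus

$$
P_s(u)=\prod_lG(z_s+u)^{x_{s,l}}\{1-G(z_s+u)\}^{1-x_{s,l}}
$$

is log-concave. Put $\Psi_x(v)=E\prod_sP_s(v+\eta_{1,s})$, and let $\xi_1,\dots,\xi_S$ be independent with densities proportional to $P_s(u)e^{-\tau u^2/2}$. If $x'$ is obtained from $x$ by correcting one answer in test $j$, then

$$
\frac{\Psi_{x'}(v)}{\Psi_x(v)}=E\Big\{\frac{G(z_j+\xi_j)}{1-G(z_j+\xi_j)}\ \Big|\ \sum_s\xi_s=Sv\Big\}.
$$

Efron (1965) proved that, for independent variables with log-concave densities, the conditional expectation of a coordinatewise nondecreasing function given their sum is nondecreasing in the sum. So this ratio is nondecreasing in $v$.

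Now $P(x'\mid z+u\mathbf 1)/P(x\mid z+u\mathbf 1)$ is the mean of the ratio under the density proportional to $\Psi_x(v)e^{-\delta v^2/2+\delta uv}$. This density increases stochastically with $u$. Taking the logarithmic derivative at $u=0$ gives $\ell(x'\mid z)\ge\ell(x\mid z)$. ∎

### B.2. The first stage: Selecting an interval

The abilities are jointly normal, with bounded means and with variances bounded away from zero and infinity. By (2.3),

$$
\theta_t-\theta_{t-k}=\sum_{j=t-k+1}^tw_j+O_{L^p}(k/T). \tag{B.1}
$$

Gaussian tail bounds show that, outside a negligible event, all $|\theta_t|\le A$, and $|\theta_t-\theta_{t'}|\le n^{-1/2}\log^3n$ whenever $|t-t'|\le H$.

On days $t\le T-H$, give every test a fixed difficulty $a_0$. Let $\bar G(u)$ be the resulting probability that the first item is answered correctly at ability $u$. This is a Gaussian smoothing of a logistic c.d.f. It therefore has bounded derivatives of every order, and $\bar G'(u)\ge e^{-|u|}/C$.

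For $n\le t\le T-H$, average the first responses of days $t-n+1,\dots,t$, truncate the average to $[\bar G(-A),\bar G(A)]$, and apply $\bar G^{-1}$. Call the result $\tilde\theta_t$. It is nondecreasing in the responses. By Hoeffding's inequality given the path, outside a negligible event,

$$
\max_t|\tilde\theta_t-\theta_t|\le Ce^An^{-1/2}\log^3n\le n^{-0.49}. \tag{B.2}
$$

Since $|\tilde\theta_t|\le A$, this maximum is also $O_{L^p}(n^{-0.49})$. Select the interval $[y,y+\omega]$, where $y=\omega\lfloor\tilde\theta_{T-H}/\omega\rfloor$. Then

$$
\max_{t\ge T-H}|\theta_t-y|=O_{L^p}(\omega). \tag{B.3}
$$

### B.3. The second stage: Estimating within the interval

Choose $z^*$ with $I(z^*)\ge I-1/n$. On the last $H$ days, use the difficulties $a_t=y\mathbf 1-z^*$ and compute

$$
Y_t=y+\ell(X_t\mid z^*)/I(z^*).
$$

By Lemma 9, $Y_t$ is nondecreasing in $X_t$.

Let $\mathcal G$ be generated by the path and the first-stage responses, and put $\zeta_t=Y_t-E(Y_t\mid\mathcal G)$. Given $\mathcal G$, the $\zeta_t$ are independent, centered and bounded. Taylor's theorem and (2.2) give

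$$
E(Y_t\mid\mathcal G)=\theta_t+O\{(\theta_t-y)^2\},\qquad
E(\zeta_t^2\mid\mathcal G)=I^{-1}+O(|\theta_t-y|+n^{-1}).
$$

Let $u_0,\dots,u_{H-1}$ be deterministic weights with $\sum|u_k|\le C$ and $\max|u_k|\le C/n$. Put $\zeta(u)=\sum_ku_k\zeta_{T-k}$. By (B.3) and Hoeffding's inequality,

$$
\begin{gathered}
\sum_ku_kY_{T-k}=\sum_ku_k\theta_{T-k}+\zeta(u)+O_{L^p}(n^{-2/3}),\\
E\{\zeta(u)\mid\mathcal G\}=0,\qquad
E\zeta(u)^2=I^{-1}\sum_ku_k^2+O(n^{-4/3}),\qquad
\|\zeta(u)\|_4\le Cn^{-1/2}.
\end{gathered}
\tag{B.4}
$$

Given a provisional estimate $f$, we report its truncation $\hat\theta$ to $[y,y+\omega]$.

**Lemma 10.** *We have $E(\hat\theta-\theta_T)^2\le E(f-\theta_T)^2+O(n^{-1.1})$. If $f$ is nondecreasing in all responses for each fixed $y$, then the procedure is monotone.*

*Proof.* The error of $\hat\theta$ is at most the larger of $|f-\theta_T|$ and the distance from $\theta_T$ to the interval. Outside a negligible event, that distance is at most $2n^{-0.49}$, and it vanishes unless $\theta_T$ lies within $2n^{-0.49}$ of $\omega\mathbb Z$.

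Since $\theta_T$ is normal with variance bounded below, the latter event has probability $O(n^{-0.49}/\omega)$. The mean squared distance is therefore $O(n^{-1.47+1/3})=O(n^{-1.1})$.

Improving an answer sheet cannot lower $y$. If $y$ rises, it rises by at least $\omega$, and the truncated estimate cannot fall. If $y$ is unchanged, the same tests are given, and $f$ cannot fall. ∎

### B.4. Unknown growth rate: Weights of finite range

**Proof of the upper bounds in Theorem 3.** Take $h$ from Lemma 7. On $[0,h]$, put

$$
U(v)=\frac{\cosh\{\kappa(h-v)\}-1}{\cosh\gamma-1}\quad(q>0),\qquad
U(v)=(1-v/h)^2\quad(q=0),
$$

and let $U=0$ after $h$. By (3.1), or by the formula for $h_0$ when $q=0$, we have $U''/I=qU+VT^{-2}\int U$ on $(0,h)$. Multiplying by $U$ and integrating gives

$$
\frac1I\int U'^2+q\int U^2+\frac V{T^2}\Big(\int U\Big)^2=-\frac{U'(0)}I=\Gamma(V). \tag{B.5}
$$

Let $u_k=U(k)-U(k+1)$ and $\bar k=\sum_kku_k=\sum_{k\ge1}U(k)$. Lemma 7 gives $h<H$ and $\Gamma(V)\asymp1/n$. The weights therefore sum to one, and convexity of $U$ gives $0\le u_k\le I\,\Gamma(V)\le C/n$. Use

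$$
f=\sum_ku_kY_{T-k}+\frac{\bar k}T(y-\mu). \tag{B.6}
$$

This defines a monotone procedure by Lemma 10.

We have $y-\mu=c+(\theta_0-\mu)+\sum_tw_t+O_{L^2}(\omega)$. After multiplication by $\bar k/T\le H/T$, the last two terms have second moments of order at most $H^2q/T$ and $H^2\omega^2/T^2$. Both are $o(1/n)$. By (B.4), the growth rate cancels, and

$$
f-\theta_T=\zeta(u)-\sum_{k\ge1}U(k)w_{T-k+1}+\frac{\bar k}T(\theta_0-\mu)+o_{L^2}(n^{-1/2}).
$$

The three main terms are orthogonal. Moreover, $\sum u_k^2\le\int U'^2$, $\sum_{k\ge1}U(k)^2\le\int U^2$ and $\bar k\le\int U$. Equation (B.5) and Lemma 10 now prove (b).

For (c), replace $y-\mu$ in (B.6) by

$$
2(y-\tilde\theta_{\lfloor T/2\rfloor})=c+2\sum_{t>T/2}w_t+O_{L^2}(\omega).
$$

The term involving $\theta_0-\mu$ then disappears. Computing the weights with any fixed $V'>0$ in place of $V$ gives risk at most $\{1+o(1)\}\Gamma(V')$. When $q\ge q_0T^{-4/3}$, (3.1) shows that $\Gamma(V')/r\to1$ uniformly as $V'\to0$. ∎

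**Proof of the upper bounds in Theorem 1.** For the monotone bound, let $f$ be the average of the last $n$ values of $Y_t$. By (B.1), (B.4) and Lemma 10, the risk is $O(qn+n^2/T^2+1/n)=O(1/n)$.

For the unrestricted bound, use difficulty $a_0$ on all $T$ days. Fix an integer $j\ge2$, and let $N=\lceil\min(T^{1-1/(2j)},q^{-1/2})\rceil$. Let $v_0,\dots,v_{N-1}$ be the weights giving the intercept of a least squares polynomial of degree $j-1$ at the points $k/N$. They reproduce polynomials of that degree. Also $|v_k|\le C/N$, because the normalized Gram matrix converges to a nonsingular Hilbert matrix.

In (2.4), $\|W_T-W_{T-k}\|_2\le C\sqrt{qk}$, and the first $j$ derivatives of $\bar\theta$ are bounded by $C(1+|\theta_0|)$. Taylor expansion of $v\mapsto\bar G\{\bar\theta(v)+W_T\}$ at $v=1$ gives

$$
\Big\|\sum_kv_kX_{T-k,1,1}-\bar G(\theta_T)\Big\|_2
\le C\{N^{-1/2}+\sqrt{qN}+(N/T)^j\}\le CN^{-1/2}.
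$$

Truncate and invert $\bar G$ as in Section B.2. The resulting risk is at most $Ce^{2A}/N=T^{o(1)}/N$. Taking $j>1/(2\epsilon)$ completes the proof. ∎

**Proof of Corollary 2.** Take $a_0$ to be the given difficulty. For large $j$, the estimate just constructed has risk $o(T^{-2/3})$, uniformly in $c$. The Bayes risk of the posterior mean is no larger. A median lies within one standard deviation of the mean, so the Bayes risk of the posterior median is at most twice that of the mean. Both eventually fall below the Bayes lower bound for fair procedures proved in Appendix A. ∎

### B.5. Unknown system variance: Two opposing estimates

**Proof of the upper bounds in Theorem 4.** For $b\in[\beta_0,\beta_1]$, let $u_k(b)$, $0\le k<H$, be proportional to $\exp(-kb\sqrt{I/T})$ and sum to one. Put $f_b=\sum_ku_k(b)Y_{T-k}$. At the true value $\beta$,

$$
\sum_ku_k^2=\frac\kappa2+O(n^{-2}),\qquad
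\sum_{k\ge1}\Big(\sum_{j\ge k}u_j\Big)^2=\frac1{2\kappa}+O(1).
$$

Since $\kappa/I=q/\kappa=r$, equations (B.1) and (B.4) give

$$
E(f_\beta-\theta_T)^2=r+O(n^{-7/6}). \tag{B.7}
$$

As $r\asymp1/n$, Lemma 10 proves the assertion for known $\beta$.

We next bound the effect of estimating $\beta$. The first two derivatives of the weights in $b$ each sum to zero and are bounded by $Cn^{-1}e^{-k/(Cn)}$. By (B.1) and (B.4), the first two derivatives of $f_b$ are $O_{L^4}(n^{-1/2})$, uniformly in $b$. Integrating the second derivative gives $\sup_b|\partial_bf_b|=O_{L^4}(n^{-1/2})$.

Let $\theta^*$ be the conditional mean of $\theta_T$ given all responses, under the true parameters. Lemma 6 applies to it. Together with (B.7) and the orthogonality of conditional expectation, this gives

$$
E(\theta^*-\theta_T)^2=r+O(n^{-7/6}),\qquad E(f_\beta-\theta^*)^2=O(n^{-7/6}).
$$

Consequently, for any statistic $\hat\beta\in[\beta_0,\beta_1]$,

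$$
\begin{aligned}
E(f_{\hat\beta}-\theta_T)^2&=E(\theta^*-\theta_T)^2+E(f_{\hat\beta}-\theta^*)^2\\
&\le r+Cn^{-1}\|\hat\beta-\beta\|_4^2+O(n^{-7/6}).
\end{aligned}
\tag{B.8}
$$

For the unrestricted procedure, put $k=\lceil T^{0.8}\rceil$. Average the quantities

$$
\sqrt{\pi T/(2k)}\,|\tilde\theta_{(i+1)k}-\tilde\theta_{ik}|,\qquad 1\le i\le T/(2k),
$$

and truncate to $[\beta_0,\beta_1]$ to obtain $\hat\beta$. By (B.1) and (B.2), these quantities differ by $O_{L^4}(T^{-0.1})$ from independent half-normal variables with mean $\beta$. Thus $\|\hat\beta-\beta\|_4=O(T^{-0.1})$. Equation (B.8) and Lemma 10 give $\mathcal E_{\rm all}=O(T^{-1/20})$.

For the monotone procedure, consider the integers $j$ with $T^{0.8}\le4^j\le T^{0.9}$. Their number is $J\asymp\log T$. Define

$$
N_j=\frac{\sqrt T}{2^j}(\tilde\theta_{T-4^j}-y),\qquad
\hat\beta_\uparrow=\frac{\sqrt{2\pi}}J\sum_jN_j^+,\qquad
\hat\beta_\downarrow=\frac{\sqrt{2\pi}}J\sum_jN_j^-,
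$$

with both estimates truncated to $[\beta_0,\beta_1]$. For fixed $y$, $\hat\beta_\uparrow$ is nondecreasing in the responses and $\hat\beta_\downarrow$ is nonincreasing.

By (B.1)–(B.3),

$$
N_j=\beta N_j^0+O_{L^4}(T^{-1/20}),\qquad
N_j^0=-\frac1{2^j\sqrt q}\sum_{t>T-4^j}w_t.
$$

The $N_j^0$ are jointly normal with mean zero, variance one and correlations $2^{-|i-j|}$. Their covariance matrix has norm at most 3. Each of $J^{-1}\sum_j(N_j^0)^\pm$ is therefore a $\sqrt{3/J}$-Lipschitz function of a standard normal vector, with mean $(2\pi)^{-1/2}$. Gaussian concentration yields

$$
\|\hat\beta_\uparrow-\beta\|_4+\|\hat\beta_\downarrow-\beta\|_4\le CJ^{-1/2}. \tag{B.9}
$$

Finally, set

$$
f=\begin{cases}
\max\{f_b:\hat\beta_\downarrow\le b\le\hat\beta_\uparrow\},&\text{if }\hat\beta_\downarrow\le\hat\beta_\uparrow,\\[2pt]
\min\{f_b:\hat\beta_\uparrow\le b\le\hat\beta_\downarrow\},&\text{if }\hat\beta_\uparrow\le\hat\beta_\downarrow.
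\end{cases}
$$

The two cases agree when the estimates coincide. Raising $\hat\beta_\uparrow$ or lowering $\hat\beta_\downarrow$ either shrinks the set in the minimum or enlarges the set in the maximum, so it cannot lower $f$. Each $f_b$ is nondecreasing in the second-stage responses. By Lemma 10, the procedure is monotone.

Moreover, $f=f_{\hat\beta}$ for some $\hat\beta$ between $\hat\beta_\uparrow$ and $\hat\beta_\downarrow$. Equations (B.8) and (B.9), with Lemma 10, bound its risk by $r(1+C/\log T)$. ∎

## References

Ebtekar, A. and Liu, P. (2021). An Elo-like system for massive multiplayer competitions. arXiv:2101.00400.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* **36** 272–279.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Hall, P. and Müller, H.-G. (2003). Order-preserving nonparametric regression, with applications to conditional distribution and quantile function estimation. *J. Amer. Statist. Assoc.* **98** 598–608.

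Hooker, G. and Finkelman, M. (2010). Paradoxical results and item bundles. *Psychometrika* **75** 249–271.

Hooker, G., Finkelman, M. and Schwartzman, A. (2009). Paradoxical results in multidimensional item response theory. *Psychometrika* **74** 419–442.

Jordan, P. and Spiess, M. (2012). Generalizations of paradoxical results in multidimensional item response theory. *Psychometrika* **77** 127–152.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. Henri Poincaré Probab. Stat.* **49** 885–899.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, Berlin.

Tichavský, P., Muravchik, C. H. and Nehorai, A. (1998). Posterior Cramér–Rao bounds for discrete-time nonlinear filtering. *IEEE Trans. Signal Process.* **46** 1386–1396.

Wang, X., Berger, J. O. and Burdick, D. S. (2013). Bayesian analysis of dynamic item response models in educational testing. *Ann. Appl. Stat.* **7** 126–153.

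Young, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.

Zhang, L., Stein, M. and Nossek, J. A. (2015). Asymptotic performance analysis for 1-bit Bayesian smoothing. arXiv:1511.05318.
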